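\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{\bf Differencing out node-specific autoregressions: optimal estimation of network effects from short network time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalised network autoregressive (GNAR) models can be fitted to many short series because nodes share their coefficients. We ask how much has to be shared. We give every node its own mean, its own autoregression of order $p$ and its own innovation distribution, and keep only the within- and between-community network effects in common. Least squares can then be inconsistent when the number of nodes $d$ grows and the length $T$ is fixed. The usual panel data remedies do not apply, since shocks return to a node through its neighbours. We construct polynomial moment conditions that remove all node-specific parameters exactly, for every lag order and every network. They yield an estimator whose mean squared error has the minimax order $1/(dT)$, uniformly over stable models on sparse networks, once $T$ exceeds a constant that does not depend on $d$. For $p=1$ we also give a closed-form estimator that uses six observations per node.
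\end{abstract}

\noindent{\it Keywords:} network time series, longitudinal data, incidental parameters, feedback, finite sample bounds, minimax rate.

\section{Introduction}

Longitudinal network data often consist of a large number $d$ of series of small length $T$. Network autoregressions (Zhu et al., 2017; Knight et al., 2020) make up for the lack of time points by pooling nodes. Nason, Salnikov and Cortina-Borja (2025) develop this idea in their community-$\alpha$ GNAR model with interactions, and apply it to twelve presidential elections in the USA. They argue that dimension is an asset: if the model is valid, the error decreases with the product of series length and community size.

That argument asks all nodes in a community to share their own dynamics as well as their network effects. The network effects are usually the object of interest, whereas the level, persistence and volatility of a node are nuisance features that may well vary. Wrongly pooling autoregressive coefficients causes a bias even in long series (Pesaran and Smith, 1995). The local-$\alpha$ GNAR model avoids this by giving each node its own autoregression. Nason et al.\ (2025) count its parameters and describe it as feasible in high dimensions, but their error bound does not improve with $d$ when communities are single nodes.

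There is a real obstacle here. Each node brings new parameters and only $T$ observations, which is the incidental parameter problem of Neyman and Scott (1948). Moreover, the network regressors at a node react to that node's earlier shocks. In panel data this is called {\em feedback}, and its combination with unit-specific slopes is known mainly for negative results (Chamberlain, 2022; Bonhomme, 2025). We show that in network autoregression the obstacle can be removed exactly.

\subsection{Contribution and paper structure}

Section~\ref{sec:model} introduces the model, shows that least squares fails at every fixed $T\geq4$, and compares our setting with earlier work. Section~\ref{sec:est} contains the two main results.

Theorem~\ref{th:identity} gives moment conditions that are free of every node-specific parameter. A determinant removes the node's coefficients, and a finite product of time differences removes the bias caused by feedback. The conditions hold on any network, without stationarity or Gaussianity.

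Theorem~\ref{th:rate} shows that these conditions are informative throughout the stable parameter space, including at zero network effect. No rank condition is assumed. The network effects are estimated at rate $(dT)^{-1/2}$ for all $T\geq T_0$, where $T_0$ does not depend on $d$. This is the best rate available even when the node-specific parameters are known. To our knowledge, consistency at fixed $T$ had not been established in this generality, even for $p=1$.

The constant $T_0$ is large. Section~\ref{sec:short} therefore gives a simple estimator for $p=1$ and $T=6$, and then treats inference. Proofs are in the appendices.

\subsection{Review of GNAR models}

Let $\bs X_t=(X_{1,t},\dots,X_{d,t})^\top$ be observed on a known static network whose nodes are divided into known communities $K_c$. Let $\mathbf S_r$ indicate the pairs of nodes at distance $r$. Write $\mathbf W_c$ and $\mathbf W_{c:\tilde c}$ for the weights matrix restricted to $K_c\times K_c$ and $K_c\times K_{\tilde c}$. For $i\in K_c$, the community-$\alpha$ model with interactions is
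\begin{multline}\label{eq:community}
X_{i,t}=\sum_{k=1}^p\alpha_{k,c}X_{i,t-k}
+\sum_{k,r}\beta_{k,r,c}\,[(\mathbf W_c\odot\mathbf S_r)\bs X_{t-k}]_i\\
+\sum_{k,r,\tilde c}\gamma_{k,r,c:\tilde c}\,[(\mathbf W_{c:\tilde c}\odot\mathbf S_r)\bs X_{t-k}]_i+u_{i,t},
\end{multline}
where $\odot$ is the entrywise product and the sums run over the lags, stages and interactions in the model.

Collect all $\beta$ and $\gamma$ coefficients in $\bth\in\mathbb R^q$. The coefficient $\theta_a$ multiplies a regressor
\[
Z^a_{i,t}=[\mathbf W_a\bs X_{t-k_a}]_i,\qquad 1\leq k_a\leq p .
\]
We use two properties of the known matrices $\mathbf W_1,\dots,\mathbf W_q$ throughout: they have zero diagonals, and two of them with the same lag have disjoint supports. They need not be symmetric.

\section{The local-$\alpha$ GNAR model with community interactions}\label{sec:model}

\subsection{Introducing node-specific dynamics}

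Put $\bs x_{i,t}=(X_{i,t-1},\dots,X_{i,t-p})^\top$ and $\bs Z_{i,t}=(Z^1_{i,t},\dots,Z^q_{i,t})^\top$. We study
\begin{equation}\label{eq:model}
X_{i,t}=\mu_i+\bs\alpha_i^\top\bs x_{i,t}+\bth^\top\bs Z_{i,t}+u_{i,t}.
\end{equation}
The innovations are independent with mean zero. Their distribution, and hence their variance $\sigma_i^2$, may depend on the node but not on time. The intercepts $\mu_i$, the vectors $\bs\alpha_i\in\mathbb R^p$ and the $d$ distributions are unknown and non-random. They may be related to the network in any way, so neighbours are allowed to resemble each other. Model~\eqref{eq:model} contains \eqref{eq:community} and the global-$\alpha$ and local-$\alpha$ models.

As a vector autoregression, \eqref{eq:model} has coefficient matrices and impulse responses
\[
\mathbf\Phi_k=\operatorname{diag}(\alpha_{1,k},\dots,\alpha_{d,k})+\sum_{a:\,k_a=k}\theta_a\mathbf W_a,
\qquad
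\mathbf\Psi_h=\sum_{k=1}^p\mathbf\Phi_k\mathbf\Psi_{h-k}\quad(h\geq1),
\]
with $\mathbf\Psi_0=\mathbf I$ and $\mathbf\Psi_h=\mathbf 0$ for $h<0$. Least squares already fails in the simplest case.

\begin{proposition}\label{prop:ls}
Let the network consist of $d/2$ disjoint edges, with adjacency matrix $\mathbf W$. Let $\bs X_t=\beta\mathbf W\bs X_{t-1}+\bs u_t$ be stationary with standard normal innovations. Fit the local-$\alpha$ model of order one, without intercepts, by conditional least squares. For fixed $T\geq4$, the estimator of $\beta$ converges in probability as $d\to\infty$, and its limit is
\[
\beta\left(1-\frac{T-3}{T^2-1}\right)+o(\beta),\qquad\beta\to0 .
\]
\end{proposition}

\subsection{Comparison with other methods}

Differencing removes unit-specific intercepts from a dynamic panel (Anderson and Hsiao, 1982; Arellano and Bond, 1991). Kuersteiner and Prucha (2020) and Bai and Chen (2026) treat spatial and network panels at fixed $T$, with common autoregressive coefficients. The theory for node-specific or latent-group coefficients in Aquaro et al.\ (2021), Yin et al.\ (2023) and Zhu et al.\ (2022) lets $T$ diverge. So do bias corrections such as that of Dhaene and Jochmans (2015).

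At fixed $T$, unit-specific slopes can be projected out when their regressors are strictly exogenous (Chamberlain, 1992; Arellano and Bonhomme, 2012). Mavroeidis et al.\ (2015) and Pesaran and Yang (2023) identify features of heterogeneous autoregressions for units that do not interact; see also Tang and Yu (2026) on random-coefficient dynamic panels.

With feedback the picture changes. Chamberlain (2022) shows that identification can fail under sequential moment restrictions once heterogeneity has more than one dimension, and Lee (2025) derives bounds in place of point estimates. Bonhomme et al.\ (2025) characterise the moment conditions that survive unrestricted feedback, and find no informative ones in a random coefficient example. Table~\ref{tab:comp} summarises the comparison.

\begin{table}[ht]
\centering
\caption{Methods for dynamic panels and networks. The first column indicates unit-specific autoregressive coefficients. Feedback refers to regressors other than the unit's own lags.}\label{tab:comp}
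\medskip
\small
\begin{tabular}{lcccc}
& own AR & feedback & fixed $T$ & consistent\\
\hline
Kuersteiner and Prucha (2020) & no & yes & yes & yes\\
Yin et al.\ (2023) & yes & yes & no & yes\\
Pesaran and Yang (2023) & yes & no & yes & yes\\
Lee (2025) & yes & yes & yes & bounds only\\
Theorem~\ref{th:rate} & yes & yes & yes & yes
\end{tabular}
\end{table}

Our results do not conflict with the negative ones. Feedback in \eqref{eq:model} is unknown and differs between nodes, but it is linear and the same at all times, and the innovation distributions do not change over time. We exploit these features. Looking for moments free of nuisance parameters is the programme of functional differencing (Bonhomme, 2012; Bonhomme and Dano, 2023). The use of constant variance goes back to Ahn and Schmidt (1995), and that of products of neighbouring residuals to Kelejian and Prucha (1999).

\section{Estimation free of node-specific parameters}\label{sec:est}

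\subsection{Exact moment conditions}

For a candidate value $\bvt$, let $Y_i(\bvt)$ be the observable sequence $s\mapsto X_{i,s}-\bvt^\top\bs Z_{i,s}$. The idea is easiest to see when $p=1$. For a sequence $y$, put $\Delta y_s=y_s-y_{s-1}$ and
\begin{equation}\label{eq:Q}
Q_{i,s}(y)=\Delta y_s\,\Delta X_{i,s}-\Delta y_{s+1}\,\Delta X_{i,s-1}.
\end{equation}
Both $\mu_i$ and $\alpha_i$ cancel from $Q_{i,s}\{Y_i(\bth)\}$, leaving $Q_{i,s}(u_i)$. Given the data up to time $s-2$, this has mean $(2-\alpha_i)\sigma_i^2$. The mean is unknown, but it does not depend on $s$, so one more difference removes it.

For larger $p$ the bias involves the current state and the paths by which a shock returns to its node. However, each term of the bias is unchanged when a suitable {\em subset} of its time indices is shifted. We therefore difference along every subset.

Fix an integer $L\geq1$ and write $\nabla y_s=y_s-y_{s+L}$. For times $\bs s=(s_0,\dots,s_p)$ define
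\begin{equation}\label{eq:D}
D_i(y;\bs s)=\det\begin{pmatrix}\nabla y_{s_0}&\nabla\bs x_{i,s_0}^\top\\ \vdots&\vdots\\ \nabla y_{s_p}&\nabla\bs x_{i,s_p}^\top\end{pmatrix}.
\end{equation}
This is linear in $y$, and column operations give
\begin{equation}\label{eq:cancel}
D_i\{Y_i(\bth);\bs s\}=D_i(u_i;\bs s).
\end{equation}
We label the rows $0,\dots,p$. In a product $D_i(\cdot\,;\bs s)D_j(\cdot\,;\bs s')$ we label those of the second determinant $0',\dots,p'$. For a set $B$ of row labels, the operator $\mathsf F_B$ acts on functions of the times by adding $L$ to the time of each row in $B$. These operators commute. Set
\[
\mathcal D_1=\prod_{\substack{B\subseteq\{0,\dots,p\}\\|B|\geq2}}(1-\mathsf F_B),
\qquad
\mathcal D_2=\prod_{\substack{B\subseteq\{0,\dots,p,0',\dots,p'\}\\|B|\geq2,\ B\neq\{0,0'\}}}(1-\mathsf F_B).
\]
Let $\F_t$ be generated by the process up to time $t$. For a set $A$ of nodes, let $\F_t^A$ be generated by $\F_t$ and all later innovations at nodes outside $A$.

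\begin{theorem}\label{th:identity}
Suppose that \eqref{eq:model} holds after time $t$. Let the innovations after time $t$ be independent of each other and of $\F_t$, with mean zero and with distributions that do not depend on time. Suppose that all variables have finite moments of order $2p+2$. If every entry of $\bs s$ and $\bs s'$ exceeds $t$, then for all $L\geq1$ and all nodes $i\neq j$,
\begin{align}
E\Big[\mathcal D_1\,D_i\{Y_i(\bth);\bs s\}\,\Big|\,\F_t^{\{i\}}\Big]&=0,\label{eq:single}\\
E\Big[\mathcal D_2\big(D_i\{Y_i(\bth);\bs s\}\,D_j\{Y_j(\bth);\bs s'\}\big)\,\Big|\,\F_t^{\{i,j\}}\Big]&=0.\label{eq:pair}
\end{align}
\end{theorem}

Theorem~\ref{th:identity} allows any network, unit roots and explosive dynamics. Condition~\eqref{eq:single} is linear in $\bth$, but it can be weak. When $\bth=\bs0$ and all nodes have the same autoregression, forecasts of $\bs Z_i$ and of $X_i$ obey the same recursion, and a determinant of such forecasts vanishes.

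Condition~\eqref{eq:pair} avoids this by bringing in the innovation of a neighbour. It is essential that the set $\{0,0'\}$ is left out of $\mathcal D_2$. The covariance between these two rows carries the information about $\bth$, and it does no harm at the true value because $u_i$ and $u_j$ are independent.

\subsection{The estimator}

Let $N_i=\{j:[\mathbf W_a]_{ij}\neq0\text{ for some }a\}$ and $J_i=N_i\cup\{i\}$. For a constant $M\geq1$, let $\V$ be the set of nodes $i$ such that every non-zero entry in row $i$ of $\mathbf W_1,\dots,\mathbf W_q$ has modulus at least $1/M$. With equal weights, these are the nodes with at most $M$ neighbours at each stage used.

For $i\in\V$, $j\in N_i$ and $1\leq k\leq2p$, define
\begin{gather*}
e_{ijk,t}(\bvt)=\mathcal D_2\big(D_i\{Y_i(\bvt);\bs s\}\,D_j\{Y_j(\bvt);\bs s'\}\big),\quad\text{evaluated at}\\
\bs s=(t+p+1+k,\;t+1,\dots,t+p),\qquad \bs s'=(t+p+1,\;t+1,\dots,t+p).
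\end{gather*}
As instruments we take the vector $\bs\phi_{i,t}$ of all monomials of degree at most $2p$ in the entries of
\[
(X_{l,s},\bs x_{l,s},\bs Z_{l,s}),\qquad l\in J_i,\quad t-p<s\leq t .
\]
Stack the vectors $\bs\phi_{i,t}\,e_{ijk,t}(\bvt)$ over $j$ and $k$ to form $\bs g_{i,t}(\bvt)$, and let $\dot{\bs g}_{i,t}(\bvt)$ be its Jacobian. Both use only the observations from time $t-2p+1$ to time $t+\ell$, where $\ell=3p+1+2^{2p+1}L$.

The sensitivity of a moment to $\bvt$ can have different signs at different nodes, so a plain average could lose the information. We weight each node by its own Jacobian from an earlier window. Put
\[
\ell'=\ell+2p+L,\qquad T_0=\ell+\ell'+2p,\qquad n=T-T_0+1,
\]
and
\begin{equation}\label{eq:G}
\bs G(\bvt)=\frac1{dn}\sum_{i\in\V}\ \sum_{t=\ell'+2p}^{T-\ell}\dot{\bs g}_{i,t-\ell'}(\bvt)^\top\bs g_{i,t}(\bvt).
\end{equation}
The weights and instruments are $\F_t$-measurable, so $E\bs G(\bth)=\bs0$ by \eqref{eq:pair}.

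The function $\bs G$ is cubic, and we use a pilot estimator to choose among its zeros. With $\bs s^*_t=(t,t+2L,\dots,t+2pL)$ and $\bs A_{i,t}=\{D_i(Z_i^a;\bs s_t^*)\}_{a=1}^q$, let
\[
\tilde\bth=\Big(\sum_{i,t}\bs A_{i,t}\bs A_{i,t}^\top\Big)^{-1}\sum_{i,t}\bs A_{i,t}\,D_i(X_i;\bs s^*_t),
\]
where the sums are as in \eqref{eq:G}. Our estimator $\hat\bth$ is a zero of $\bs G$ nearest to $\tilde\bth$, projected onto $[-2M,2M]^q$. We set an estimator to zero whenever its definition fails. Given the regressors, the coefficients of $\bs G$ take $O(dT)$ operations to compute.

\subsection{Statistical efficiency}

Let $\|\cdot\|$ be the Euclidean norm. For a matrix, let $\|\cdot\|_*$ be the larger of its maximum absolute row sum and its maximum absolute column sum.

\begin{assumptions}\label{as:main}
We observe $\bs X_1,\dots,\bs X_T$ from the stationary solution of \eqref{eq:model}. For constants $M\geq1$ and $0<\rho<1$, the following hold.
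\begin{enumerate}[label=A.\arabic*]
\item The innovations are independent, have mean zero and are identically distributed over time at each node. Each has a density bounded by $M$ and satisfies $E\exp(zu_{i,t})\leq\exp(Mz^2/2)$ for all real $z$.
\item All of $|\mu_i|$, $|\alpha_{i,k}|$, $|\theta_a|$ and $\|\mathbf W_a\|_*$ are at most $M$, and $\|\mathbf\Psi_h\|_*\leq M\rho^h$ for all $h\geq0$.
\item For each $a$, at least $d/M$ nodes of $\V$ have a non-zero row in $\mathbf W_a$.
\end{enumerate}
\end{assumptions}

Assumption A.2 is a stability condition. Its last part follows when $\sum_k\|\mathbf\Phi_k\|_*$ is bounded away from one from below, which is the usual GNAR stationarity condition imposed on columns as well as rows. Assumption A.3 says that each network effect acts on a positive fraction of nodes of bounded degree. The remaining nodes may have any degree. It is similar to Condition 7 of Zhu et al.\ (2022).

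\begin{theorem}\label{th:rate}
There are constants $L_0$ and $C$, depending only on $(p,q,M,\rho)$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions~\ref{as:main}, for all $d$, all $L\geq L_0$ and all $T\geq T_0=10p+2+(4^{p+1}+1)L$,
\[
E\|\hat\bth-\bth\|^2\leq\frac{C}{d\,(T-T_0+1)} .
\]
\item For any matrices $\mathbf W_a$ allowed by Assumptions~\ref{as:main}, every estimator has mean squared error at least $1/(CdT)$ at some model satisfying those assumptions. This holds even when all $\mu_i$, $\bs\alpha_i$ and innovation distributions are known.
\end{enumerate}
\end{theorem}

Take $L=L_0$. Since $T-T_0+1\geq T/T_0$, the minimax risk has order $1/(dT)$ for all $T\geq T_0$. In particular, $T$ can stay fixed while $d\to\infty$. Thus dimension remains an asset when nodes share only their network effects.

\begin{remark}
The spacing $L$ is not used to make a bias small. A remaining bias of order $\rho^L$ would force $L$, and hence $T$, to grow like $\log d$. Here $E\bs G(\bth)$ is exactly zero for every $L$. We take $L$ large only to ensure that $\bs G$ has a non-singular derivative and that the pilot selects the right zero.
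\end{remark}

\section{Very short series and inference}\label{sec:short}

Let $p=1$ and $T=6$. With $Q_{i,s}$ as in \eqref{eq:Q}, define
\[
R_i(y)=Q_{i,5}(y)-Q_{i,4}(y),\qquad \bs\eta_i=\Delta X_{i,2}\,\Delta\bs Z_{i,4},\qquad \bs R_i=\{R_i(Z_i^a)\}_{a=1}^q .
\]
Let $\check\bth$ be the projection onto $[-2M,2M]^q$ of the instrumental variable estimator
\[
\Big(\sum_{i=1}^d\bs\eta_i\bs R_i^\top\Big)^{-1}\sum_{i=1}^d\bs\eta_i\,R_i(X_i).
\]

\begin{theorem}\label{th:six}
Let Assumptions~\ref{as:main} hold with $p=1$ and $T=6$, and let $\tau$ be the smallest singular value of $d^{-1}\sum_iE(\bs\eta_i\bs R_i^\top)$. There is a constant $C$, depending only on $(q,M,\rho)$, such that
\[
E\|\check\bth-\bth\|^2\leq C/(\tau^2d).
\]
If $0\leq\alpha_i\leq\rho$ for all $i$ and $\|\bth\|\leq1/C$, then $\tau\geq1/C$.
\end{theorem}

Before projection, both estimators solve an equation $\sum_i\bs\xi_i(\bvt)=\bs0$ with one term per node. For $\check\bth$ we have $\bs\xi_i(\bvt)=\bs\eta_iR_i\{Y_i(\bvt)\}$. For $\hat\bth$, the term $\bs\xi_i$ is the inner sum in \eqref{eq:G}, and is zero if $i\notin\V$. Evaluating at the estimator, form the sandwich matrix that treats nodes as independent:
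\[
\hat{\mathbf\Sigma}=\hat{\mathbf J}^{-1}\Big(\frac1d\sum_i\bs\xi_i\bs\xi_i^\top\Big)\hat{\mathbf J}^{-\top},
\qquad
\hat{\mathbf J}=\frac1d\sum_i\dot{\bs\xi}_i .
\]

\begin{corollary}\label{cor:clt}
Let $d\to\infty$ with $T$ and $(p,q,M,\rho)$ fixed. Let $\bar\bth$ be either $\hat\bth$ under the conditions of Theorem~\ref{th:rate}(a), or $\check\bth$ under those of Theorem~\ref{th:six} with $\tau$ bounded away from zero. For a bounded sequence of matrices $\mathbf\Sigma_d$, the bounded Lipschitz distance between the law of $\sqrt d\,(\bar\bth-\bth)$ and $\mathrm N_q(\bs0,\mathbf\Sigma_d)$ tends to zero. Further,
\[
\mathbf\Sigma_d\preceq\kappa\,\hat{\mathbf\Sigma}+o_P(1)\,\mathbf I ,
\]
where $\kappa=4$ for $\check\bth$, and $\kappa=(8p+4)\max_l|\{i\in\V:l\in J_i\}|$ for $\hat\bth$.
\end{corollary}

For the six-observation estimator, doubling the node-clustered standard errors is therefore asymptotically conservative. No model for the dependence between nodes is needed.

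\section{Conclusion}

Within- and between-community network effects can be estimated at the optimal rate from series of bounded length, even when every node has its own mean, autoregression and innovation distribution. The incidental parameter bias caused by linear feedback can be cancelled exactly by finitely many time differences.

The results have limits. We have not found the smallest possible $T_0$, and the constants in Theorem~\ref{th:rate} grow very quickly with $p$. That theorem settles the rate, but its estimator is not designed for small samples. For the order-two models fitted to twelve elections by Nason et al.\ (2025), condition~\eqref{eq:single} with $L=1$ needs only nine observations, but we have no uniform error bound at that length. We also assume static weights and innovations that are independent across nodes, which excludes common shocks such as a national swing. Finding the minimal length and the efficient choice of moments are natural next problems.

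\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ahn, S. C. and Schmidt, P. (1995). Efficient estimation of models for dynamic panel data. {\em J. Econometrics} 68, 5--27.
\item Anderson, T. W. and Hsiao, C. (1982). Formulation and estimation of dynamic models using panel data. {\em J. Econometrics} 18, 47--82.
\item Aquaro, M., Bailey, N. and Pesaran, M. H. (2021). Estimation and inference for spatial models with heterogeneous coefficients. {\em J. Appl. Econometrics} 36, 18--44.
\item Arellano, M. and Bond, S. (1991). Some tests of specification for panel data. {\em Rev. Econ. Stud.} 58, 277--297.
\item Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. {\em Rev. Econ. Stud.} 79, 987--1020.
\item Bai, J. and Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.
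\item Bonhomme, S. (2012). Functional differencing. {\em Econometrica} 80, 1337--1385.
\item Bonhomme, S. (2025). Back to feedback: dynamics and heterogeneity in panel data. arXiv:2512.17576.
\item Bonhomme, S. and Dano, K. (2023). Functional differencing in networks. arXiv:2307.11484.
\item Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. {\em Econometrica} 60, 567--596.
\item Chamberlain, G. (2022). Feedback in panel data models. {\em J. Econometrics} 226, 4--20.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. {\em Rev. Econ. Stud.} 82, 991--1030.
\item Kelejian, H. H. and Prucha, I. R. (1999). A generalized moments estimator for the autoregressive parameter in a spatial model. {\em Int. Econ. Rev.} 40, 509--533.
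\item Knight, M., Leeming, K., Nason, G. and Nunes, M. (2020). Generalized network autoregressive processes and the GNAR package. {\em J. Stat. Softw.} 96(5), 1--36.
\item Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. {\em Econometrica} 88, 2109--2146.
\item Lee, W. (2025). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
\item Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. {\em Theory Probab. Appl.} 4, 319--329.
\item Mavroeidis, S., Sasaki, Y. and Welch, I. (2015). Estimation of heterogeneous autoregressive parameters with short panel data. {\em J. Econometrics} 188, 219--235.
\item Nason, G., Salnikov, D. and Cortina-Borja, M. (2025). Generalized network autoregressive modelling of longitudinal networks with application to presidential elections in the USA. arXiv:2503.10433.
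\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. {\em Econometrica} 16, 1--32.
\item Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. {\em J. Econometrics} 68, 79--113.
\item Pesaran, M. H. and Yang, L. (2023). Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.
\item Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.
\item Yin, H., Safikhani, A. and Michailidis, G. (2023). A general modeling framework for network autoregressive processes. {\em Technometrics} 65, 579--589.
\item Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. {\em Ann. Statist.} 45, 1096--1123.
\item Zhu, X., Xu, G. and Fan, J. (2022). Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes. arXiv:2209.12229.
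\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{th:identity}}\label{app:identity}

Let $A=\{i\}$ for \eqref{eq:single} and $A=\{i,j\}$ for \eqref{eq:pair}. Apply \eqref{eq:cancel} and expand the determinants. We obtain a signed sum of products $\prod_mU_m(s_m)$, with one factor from each row $m$, where $s_m$ is the time of that row. Exactly one factor from $D_i$ is of the form $\nabla u_{i,s}$, and likewise for $D_j$. We call these the {\em innovation factors}.

Iterating \eqref{eq:model} from time $t$ shows that, for $s>t$, every factor has the form
\begin{equation}\label{eq:factor}
U_m(s)=\bar U_m(s)+\sum_{l\in A}\sum_{r>t}\omega_m(l,s-r)\,u_{l,r}.
\end{equation}
Here $\bar U_m(s)$ is $\F_t^A$-measurable, $\omega_m$ is non-random and the sum is finite. For the factor $\nabla X_{i,s-k}$ we have $\omega_m(l,h)=[\mathbf\Psi_{h-k}-\mathbf\Psi_{h+L-k}]_{il}$. For an innovation factor, $\bar U_m=0$ and $\omega_m(l,h)$ vanishes unless $h\in\{0,-L\}$.

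The formula expressing moments through cumulants gives
\begin{equation}\label{eq:partition}
E\Big\{\prod_mU_m(s_m)\,\Big|\,\F_t^A\Big\}=\sum_{\mathcal P}\prod_{B\in\mathcal P}\operatorname{cum}_B ,
\end{equation}
where $\mathcal P$ runs over the partitions of the row labels. A singleton has $\operatorname{cum}_{\{m\}}=\bar U_m(s_m)$. For $|B|\geq2$, independence gives
\begin{equation}\label{eq:cum}
\operatorname{cum}_B=\sum_{l\in A}\kappa_{|B|}(l)\sum_{r>t}\prod_{m\in B}\omega_m(l,s_m-r),
\end{equation}
where $\kappa_\nu(l)$ is the $\nu$th cumulant of the innovations at node $l$.

Fix a product and a partition. Regard the corresponding term of \eqref{eq:partition} as a function of the times, on the domain where all of them exceed $t$. The shifts preserve this domain. Let $B$ be a block containing an innovation factor, in row $m$ say.

If $B=\{m\}$, the term is identically zero. If $|B|\geq2$, only $r=s_m$ and $r=s_m+L$ contribute to \eqref{eq:cum}. Both exceed $t$, so the sum can be extended to all integers $r$. Hence $\operatorname{cum}_B$ is unchanged when all the times in $B$ are increased by $L$. The other blocks do not involve these times. The term is therefore annihilated by $1-\mathsf F_B$, and by any product of difference operators that contains this one.

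Since $\mathcal D_1$ contains $1-\mathsf F_B$ for every $B$ with $|B|\geq2$, this proves \eqref{eq:single}. For \eqref{eq:pair}, a term can survive only if {\em both} innovation factors lie in the block $\{0,0'\}$. The cumulant of that block is then $\cov(\nabla u_{i,s_0},\nabla u_{j,s'_0})$, which is zero at all times because $i\neq j$. \qed

\section{Nonasymptotic bounds}\label{app:rate}

This appendix proves Theorem~\ref{th:rate}. From now on $c$ and $C$ are positive constants depending only on $(p,q,M,\rho)$, as do the constants in $O(\cdot)$. {\em They do not depend on $L$.} Note that the number of terms in the expansion of $\mathcal D_2$ depends only on $p$. We take $L\geq2p$.

\subsection{Preliminary results}

We record four consequences of Assumptions~\ref{as:main}.
\begin{enumerate}[label=(F\arabic*)]
\item We have $\bs X_s=\sum_{h\geq0}\mathbf\Psi_h(\bs\mu+\bs u_{s-h})$. By Minkowski's inequality, $X_{l,s}$, $\bs x_{l,s}$ and $\bs Z_{l,s}$ have bounded moments of each fixed order. Deleting the innovations dated $s-L$ or earlier changes them by $O(\rho^L)$ in each of the corresponding norms.

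\item Every monic polynomial $\pi$ of degree $\nu\leq2p$ has $E\pi(u_{l,s})^2\geq c$. Indeed, $|\pi(u)|\leq\eta^\nu$ forces $u$ to lie within $\eta$ of the real part of a root, and this has probability at most $2\nu\eta M$. In particular $\sigma_l^2\geq c$.

Let $\pi_{l,\nu}$ be the monic orthogonal polynomial of degree $\nu\leq2p$ for the law of $u_{l,s}$. The moment matrices defining it have bounded entries, and their determinants are products of the numbers $E\pi_{l,\nu'}(u_{l,s})^2\geq c$. Hence $\pi_{l,\nu}$ has bounded coefficients.

\item The operator norms of the $\mathbf\Phi_k$ are bounded and $\sigma_l^2\geq c$, so the spectral density of $\bs X_t$ is at least $c\mathbf I$. Any finite collection of distinct variables $X_{l,s}$ thus has covariance matrix at least $c\mathbf I$.

\item For $i\in\V$ we have $|N_i|\leq qM^2$. Each node lies in $N_i$ for at most $qM^2$ nodes $i\in\V$.
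\end{enumerate}

For a unit vector $\bs v\in\mathbb R^q$, write $V_{l,s}=\bs v^\top\bs Z_{l,s}$. At a given node $i$,
\[
V_{i,s}=\sum_{h=1}^p\sum_{l\in N_i}b_h(l)X_{l,s-h},\qquad b_h(l)=\sum_{a:\,k_a=h}v_a[\mathbf W_a]_{il}.
\]
Let $\bs b=\bs b_i(\bs v)$ collect these coefficients. Disjointness of supports gives $\|\bs b\|^2=\sum_av_a^2\sum_l[\mathbf W_a]_{il}^2$. Some $a$ has $v_a^2\geq1/q$, so A.3 implies that
\begin{equation}\label{eq:b}
\|\bs b_i(\bs v)\|\geq c\quad\text{for at least $d/M$ nodes }i\in\V .
\end{equation}

\begin{lemma}\label{lem:cum}
For $\lambda$ in a finite set $\Lambda$, let $\Xi_\lambda$ be a product of $m_0$ factors of the form $a_{m}(\lambda)+\sum_zw_m(\lambda,z)u_z$, where $z$ runs over pairs of nodes and times. Suppose that $|a_m(\lambda)|$, $\sum_z|w_m(\lambda,z)|$ and $\sum_\lambda|w_m(\lambda,z)|$ are all at most $K$. Then the $\nu$th cumulant of $\sum_\lambda\Xi_\lambda$ is at most $C'|\Lambda|$ in modulus, where $C'$ depends only on $(\nu,m_0,K,M)$.
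\end{lemma}

\begin{proof}
The formula of Leonov and Shiryaev (1959) states that the joint cumulant of $\nu$ products is a sum over those partitions of all their factors that connect the $\nu$ products. Each term is the product of the joint cumulants of the blocks.

A singleton contributes at most $K$. A larger block contributes at most a constant times $\sum_z\prod|w_m(\lambda,z)|$, the product being over the factors in the block. Form the bipartite graph whose vertices are the products and the larger blocks, and whose edges are the factors in those blocks. It is connected. Keep a spanning tree rooted at a product, and bound $|w_m|$ by $K$ on the other edges. Now sum over the indices $\lambda$ and $z$, starting at the leaves. Each vertex other than the root costs at most $K$, and the root costs $|\Lambda|$.
\end{proof}

Every sum over $\lambda=(i,t)$ in our estimators splits into a bounded number of sums of products, with bounded coefficients. The factors are variables $X_{l,s}$, $Z^a_{l,s}$ or $u_{l,s}$, where $l\in J_i$ and $s-t$ is fixed. By A.2 and (F4), Lemma~\ref{lem:cum} applies, whatever the offsets $s-t$. In particular, each such sum, divided by $dn$, has a bounded mean and variance at most $C/(dn)$.

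\subsection{The pilot estimator}

By \eqref{eq:cancel}, $\tilde\bth-\bth=\mathbf U^{-1}\bs w$, where
\[
\mathbf U=\frac1{dn}\sum_{i,t}\bs A_{i,t}\bs A_{i,t}^\top,\qquad
\bs w=\frac1{dn}\sum_{i,t}\bs A_{i,t}D_i(u_i;\bs s_t^*).
\]

\begin{lemma}\label{lem:pilot}
We have $\lambda_{\min}(E\mathbf U)\geq c-C\rho^L$ and $\|E\bs w\|\leq C\rho^L$.
\end{lemma}

\begin{proof}
For independent and identically distributed pairs $(\bs z_m,\bs z'_m)$ of vectors in $\mathbb R^{p+1}$, Andr\'eief's identity states that
\[
E\{\det(\bs z_0,\dots,\bs z_p)\det(\bs z'_0,\dots,\bs z'_p)\}=(p+1)!\,\det E(\bs z_0\bs z_0'^\top).
\]
The determinants at $\bs s_t^*$ use the vectors $(u_{i,s},\bs Z_{i,s},\bs x_{i,s})$ at $2p+2$ times spaced $L$ apart. By (F1), these can be made independent at a cost $O(\rho^L)$. For $y,y'\in\{u_i,V_i\}$ we obtain
\[
E\{D_i(y;\bs s_t^*)D_i(y';\bs s_t^*)\}=2^{p+1}(p+1)!\,\det\cov\{(y_s,\bs x_{i,s}),(y'_s,\bs x_{i,s})\}+O(\rho^L).
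\]
If $y=u_i$ and $y'=V_i$, the first row of the covariance matrix is zero. This bounds $E\bs w$. If $y=y'=V_i$, the determinant equals
\[
\det\var(\bs x_{i,s})\cdot\min_{\bs a}\var(V_{i,s}-\bs a^\top\bs x_{i,s}).
\]
By (F3) and $i\notin N_i$, this is at least $c\|\bs b_i(\bs v)\|^2$. Now apply \eqref{eq:b}.
\end{proof}

\subsection{The moment conditions are informative}

Let $\mathbf H_i=E\dot{\bs g}_{i,t}(\bth)$, which does not depend on $t$.

\begin{lemma}\label{lem:signal}
For $i\in\V$ and every unit vector $\bs v$, we have $\|\mathbf H_i\bs v\|\geq c\|\bs b_i(\bs v)\|-C\rho^L$.
\end{lemma}

\begin{proof}
We may assume $\bs b\neq\bs0$. The derivative of $e_{ijk,t}$ at $\bth$ in the direction $\bs v$ is $-f_{jk}$, where
\[
f_{jk}=\mathcal D_2\{D_i(V_i;\bs s)D_j(u_j;\bs s')+D_i(u_i;\bs s)D_j(V_j;\bs s')\}.
\]
Thus $\mathbf H_i\bs v$ stacks the vectors $-E(\bs\phi_{i,t}f_{jk})$.

\medskip\noindent{\em Step 1: the leading part of $E(f_{jk}\mid\F_t)$.}
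Expand as in Appendix~\ref{app:identity}, with $A$ the set of all nodes. Differencing removes the stationary means, so each $\bar U_m$ in \eqref{eq:factor} is a linear form in the innovations up to time $t$. Larger blocks contribute constants.

Each product now has one innovation factor. By the argument in Appendix~\ref{app:identity}, only partitions that place this factor in the block $\{0,0'\}$ survive $\mathcal D_2$. Hence $E(f_{jk}\mid\F_t)$ is a polynomial of degree at most $2p$ in past innovations, with absolutely summable coefficients. Let $f^*_{jk}$ be its homogeneous part of degree $2p$. It comes from the partition in which all the other rows are singletons.

We evaluate $f^*_{jk}$ at specially chosen innovations. Let $\mathcal E=\{(l,s):l\in J_i,\ t-p<s\leq t\}$ and $\bs y\in[-1,1]^{\mathcal E}$. Proceeding forward in time, choose numbers $\varepsilon_{l,s}$, zero outside $\mathcal E$, so that the path
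\[
\bs X_s[\bs y]=\sum_r\mathbf\Psi_{s-r}\bs\varepsilon_r
\]
satisfies $X_{l,s}[\bs y]=y_{l,s}$ on $\mathcal E$. This is possible because $\mathbf\Psi_0=\mathbf I$. The $\varepsilon_{l,s}$ are bounded and linear in $\bs y$, and $|X_{l,s}[\bs y]|\leq C\rho^{s-t}$. Define $\bs x_{l,s}[\bs y]$ and $V_{l,s}[\bs y]$ from this path. At $\bs u=\bs\varepsilon$, each singleton takes the value of its factor on the path.

Every set $B$ in $\mathcal D_2$ contains a row other than $0$ and $0'$. So in every term of the expansion of $\mathcal D_2$, apart from the identity, some singleton is shifted by at least $L$. Such a term is $O(\rho^L)$. In the unshifted term we can drop $\nabla$ from the singletons at the same cost.

It remains to compute the covariance in the block $\{0,0'\}$. The response of $(V_{i,s+k},\bs x_{i,s+k}^\top)$ to a unit innovation at $(j,s)$ is
\begin{gather*}
\bs r_j(k)=\{\zeta_j(k),\psi_j(k-1),\dots,\psi_j(k-p)\},\quad\text{where}\\
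\psi_j(k)=[\mathbf\Psi_k]_{ij},\qquad\zeta_j(k)=\sum_{h,l}b_h(l)[\mathbf\Psi_{k-h}]_{lj}.
\end{gather*}
In the first product in $f_{jk}$, the covariance of row $0$ with $\nabla u_{j,s_0'}$ is
\[
\sigma_j^2\{2\bs r_j(k)-\bs r_j(k-L)-\bs r_j(k+L)\}=2\sigma_j^2\bs r_j(k)+O(\rho^L),
\]
since $k\leq2p\leq L$. In the second product, row $0'$ is dated $k$ steps before row $0$. Its covariance with $\nabla u_{i,s_0}$ involves responses at lags $-k$, $-k-L$ and $L-k$, and is therefore $O(\rho^L)$. We conclude that
\begin{equation}\label{eq:top}
f^*_{jk}(\bs\varepsilon)=2\sigma_j^2\,\chi_j(\bs y)\,P_{jk}(\bs y)+O(\rho^L),
\end{equation}
where
\[
\chi_l(\bs y)=\det\begin{pmatrix}\bs x_{l,t+1}[\bs y]^\top\\ \vdots\\ \bs x_{l,t+p}[\bs y]^\top\end{pmatrix},
\qquad
P_{jk}(\bs y)=\det\begin{pmatrix}\bs r_j(k)\\ V_{i,t+1}[\bs y]\quad\bs x_{i,t+1}[\bs y]^\top\\ \vdots\\ V_{i,t+p}[\bs y]\quad\bs x_{i,t+p}[\bs y]^\top\end{pmatrix}.
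\]

\medskip\noindent{\em Step 2: the leading part is bounded away from zero.} We claim that
\begin{equation}\label{eq:nondeg}
\max_{j\in N_i,\ 1\leq k\leq2p,\ \bs y\in[-1,1]^{\mathcal E}}|\chi_j(\bs y)P_{jk}(\bs y)|\geq c\|\bs b\|.
\end{equation}
Since $P_{jk}$ is linear in $\bs b$, take $\|\bs b\|=1$. The left side is a continuous function of the following data:
\begin{itemize}
\item the vector $\bs b$;
\item the entries $[\mathbf\Psi_h]_{ll'}$ with $l,l'\in J_i$ and $1\leq h\leq2p$;
\item the coefficients of the linear forms $X_{l,t+m}[\bs y]$ with $l\in J_i$ and $1\leq m<p$.
\end{itemize}
These data are bounded, and $|J_i|$ takes finitely many values. By compactness, it suffices to show that some $\chi_jP_{jk}$ is a non-zero polynomial in $\bs y$, for arbitrary values of the data with $\bs b\neq\bs0$.

For $l\in J_i$, set $y_{l,t}=1$ and all other coordinates to zero. The matrix defining $\chi_l$ is then triangular with unit diagonal, so $\chi_l$ is a non-zero polynomial. Suppose, for a contradiction, that every $P_{jk}$ vanishes identically. On the dense set where $\chi_i(\bs y)\neq0$, there is a unique $\bs a(\bs y)\in\mathbb R^p$ with
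\begin{equation}\label{eq:a}
V_{i,t+m}[\bs y]=\bs a(\bs y)^\top\bs x_{i,t+m}[\bs y],\qquad1\leq m\leq p .
\end{equation}
A column operation in $P_{jk}$ gives
\begin{equation}\label{eq:zeta}
\zeta_j(k)=\sum_{h=1}^pa_h(\bs y)\,\psi_j(k-h),\qquad j\in N_i,\quad1\leq k\leq2p .
\end{equation}
Note that $\psi_j(h)=0$ for $h\leq0$, because $j\neq i$. There are two cases.

First suppose that $\psi_j(h)=0$ for all $j\in N_i$ and $h\leq p$. Then $\zeta_j(k)=0$ for all $k\leq p$. But if $k$ is the smallest lag with $b_k\neq0$, then $\zeta_j(k)=b_k(j)$ for every $j\in N_i$. This is a contradiction.

Otherwise, some $\psi_j$ has its first non-zero value at a lag $h_0\leq p$. Equations \eqref{eq:zeta} for $k=h_0+1,\dots,h_0+p$ form a non-singular triangular system for $\bs a(\bs y)$, so $\bs a(\bs y)$ is a constant $\bs a$. The case $m=1$ of \eqref{eq:a} now reads
\[
\sum_{h=1}^p\sum_{l\in N_i}b_h(l)\,y_{l,t+1-h}=\sum_{h=1}^pa_h\,y_{i,t+1-h}
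\]
on a dense set. The two sides involve different coordinates, so $\bs b=\bs0$. This is again a contradiction, and \eqref{eq:nondeg} follows.

\medskip\noindent{\em Step 3: the instruments detect the leading part.} With $\bs\nu$ running over multi-indices on $\mathcal E$ of total degree $2p$, define
\[
\Pi=\sum_{\bs\nu}\ \prod_{(l,s)\in\mathcal E}\varepsilon_{l,s}^{\nu_{l,s}}\,
\frac{\pi_{l,\nu_{l,s}}(u_{l,s})}{E\pi_{l,\nu_{l,s}}(u_{l,s})^2}.
\]
Consider a monomial $\bs u^{\bs\nu'}$ of degree at most $2p$ in any of the innovations. By independence and orthogonality, it is orthogonal to the term indexed by $\bs\nu$ unless $\bs\nu'\geq\bs\nu$ in every coordinate. That forces $\bs\nu'=\bs\nu$. Hence $E(\Pi\bs u^{\bs\nu'})$ equals $\bs\varepsilon^{\bs\nu'}$ if the degree is $2p$, and is zero otherwise. As $\Pi$ is $\F_t$-measurable,
\[
E(\Pi f_{jk})=f^*_{jk}(\bs\varepsilon).
\]
By \eqref{eq:model}, $u_{l,s}$ is an affine function of $(X_{l,s},\bs x_{l,s},\bs Z_{l,s})$ with bounded coefficients. Together with (F2), this shows that $\Pi$ is a linear combination of the entries of $\bs\phi_{i,t}$ with bounded coefficients. Therefore $|f^*_{jk}(\bs\varepsilon)|\leq C\|\mathbf H_i\bs v\|$. Combining this with \eqref{eq:top} and \eqref{eq:nondeg} proves the lemma.
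\end{proof}

\subsection{Proof of the upper bound}

Differentiate \eqref{eq:G} at $\bth$. The terms in which the derivative falls on the weight have mean zero by \eqref{eq:pair}. So $E\dot{\bs G}(\bth)$ is the sum over $i$ and $t$ of $E\{\dot{\bs g}_{i,t-\ell'}(\bth)^\top\dot{\bs g}_{i,t}(\bth)\}$, divided by $dn$.

The first factor uses data up to time $t-2p-L$, and the second uses data from time $t-2p+1$. By (F1), the second can be made independent of the first at a cost $O(\rho^L)$. Thus
\[
E\dot{\bs G}(\bth)=\frac1d\sum_{i\in\V}\mathbf H_i^\top\mathbf H_i+O(\rho^L).
\]
By Lemma~\ref{lem:signal} and \eqref{eq:b}, there is a constant $c_0>0$ such that $\bs v^\top E\dot{\bs G}(\bth)\bs v\geq3c_0$ for all unit vectors $\bs v$, once $L$ exceeds a constant.

The coefficients of the cubic $\bs G(\bth+\cdot)$ have bounded means and variances at most $C/(dn)$. By Chebyshev's inequality there is a constant $\delta>0$, not depending on $L$, such that with probability at least $1-C/(dn)$,
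\begin{equation}\label{eq:mono}
\bs v^\top\dot{\bs G}(\bvt)\bs v\geq c_0\qquad\text{whenever }\|\bs v\|=1\text{ and }\|\bvt-\bth\|\leq4\delta .
\end{equation}
Having fixed $\delta$, we increase $L_0$ so that Lemma~\ref{lem:pilot} gives $\lambda_{\min}(E\mathbf U)\geq c$ and $\|(E\mathbf U)^{-1}E\bs w\|\leq\delta/2$. Recall that $E\bs G(\bth)=\bs0$. Chebyshev's inequality shows that, outside a further event of probability at most $C/(dn)$,
\begin{equation}\label{eq:good}
\|\tilde\bth-\bth\|\leq\delta,\qquad\|\bs G(\bth)\|\leq c_0\delta/2 .
\end{equation}

Suppose that \eqref{eq:mono} and \eqref{eq:good} hold. For $\bvt$ and $\bvt'$ within $4\delta$ of $\bth$,
\[
(\bvt-\bvt')^\top\{\bs G(\bvt)-\bs G(\bvt')\}\geq c_0\|\bvt-\bvt'\|^2 .
\]
In particular, $(\bvt-\bth)^\top\bs G(\bvt)>0$ when $\|\bvt-\bth\|=\delta$. By Brouwer's theorem, $\bs G$ has a zero within $\delta$ of $\bth$. It is the only zero within $4\delta$ of $\bth$, and its distance from $\bth$ is at most $\|\bs G(\bth)\|/c_0$. It lies within $2\delta$ of $\tilde\bth$, whereas any other zero is more than $3\delta$ from $\tilde\bth$. So it is the zero we select.

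Projection onto $[-2M,2M]^q$ does not increase the error, and it keeps the error bounded on the exceptional event. Hence
\[
E\|\hat\bth-\bth\|^2\leq c_0^{-2}E\|\bs G(\bth)\|^2+C/(dn)\leq C/(dn).
\]
This proves part (a). \qed

\subsection{Proof of the lower bound}

Take $\mu_i=0$, $\bs\alpha_i=\bs0$ and standard normal innovations. Compare $\bth=\bs0$ with $\bth=(\epsilon,0,\dots,0)^\top$, where $\epsilon=c/\sqrt{dT}$. For small $c$ we have $\epsilon M\leq\rho^p$, so both models satisfy Assumptions~\ref{as:main}.

The data are centred Gaussian vectors of dimension $dT$. Their covariance matrix is the identity in the first model, and is within $C\epsilon$ of the identity in operator norm in the second. The Kullback--Leibler divergence is therefore at most $CdT\epsilon^2$, which is at most $1/2$ for small $c$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two models, any estimator then errs by at least $\epsilon/2$ with probability at least $1/4$. This proves part (b). \qed

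\section{Proof of Theorem~\ref{th:six}}

For $p=L=1$ we have $D_i\{y;(s,s+1)\}=Q_{i,s+1}(y)$ and $\mathcal D_1=1-\mathsf F_{\{0,1\}}$. The instrument $\bs\eta_i$ uses data up to time $2$ and the values $X_{j,3}$ with $j\neq i$, so it is $\F_2^{\{i\}}$-measurable. By \eqref{eq:single} with $\bs s=(3,4)$, each $\bs\eta_iR_i\{Y_i(\bth)\}$ has mean zero.

By Lemma~\ref{lem:cum}, the average of these vectors has mean square at most $C/d$. By the same lemma, $d^{-1}\sum_i\bs\eta_i\bs R_i^\top$ has smallest singular value at least $\tau/2$, outside an event of probability at most $C/(\tau^2d)$. The error bound follows, since the projected estimator is bounded.

To bound $\tau$, first let $\bth=\bs0$. The nodes are then independent autoregressions, with variances $\varsigma_i=\sigma_i^2/(1-\alpha_i^2)$. The autocovariances of $\Delta X_{i,t}$ are
\[
\Gamma_i(0)=2\varsigma_i(1-\alpha_i),\qquad\Gamma_i(h)=-\varsigma_i(1-\alpha_i)^2\alpha_i^{h-1}\quad(h\geq1).
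\]
The $(a,a')$ entry of $E(\bs\eta_i\bs R_i^\top)$ is $\sum_j[\mathbf W_a]_{ij}[\mathbf W_{a'}]_{ij}\,\Omega_{ij}$, where
\begin{align*}
\Omega_{ij}&=\Gamma_j(1)\Gamma_i(3)-\Gamma_j(2)\Gamma_i(2)-\Gamma_j(0)\Gamma_i(2)+\Gamma_j(1)\Gamma_i(1)\\
&=\varsigma_i\varsigma_j(1-\alpha_i)^2(1-\alpha_j)\big\{1-\alpha_j+2\alpha_i-\alpha_i(1-\alpha_j)(\alpha_j-\alpha_i)\big\}.
\end{align*}
Since $\alpha_i\geq0$ and $(1-\alpha_j)(\alpha_j-\alpha_i)\leq1/4$, the expression in braces is at least $1-\rho$. So $\Omega_{ij}\geq c$. The $\mathbf W_a$ have disjoint supports, so $d^{-1}\sum_iE(\bs\eta_i\bs R_i^\top)$ is diagonal, and by A.3 its diagonal entries are at least $c$.

Now let $\|\bth\|$ be small enough that $\|\mathbf\Phi_1\|_*\leq(1+\rho)/2$. Then
\[
\sum_{h\geq0}\|\mathbf\Phi_1^h-\operatorname{diag}(\alpha_1,\dots,\alpha_d)^h\|_*\leq C\|\bth\|.
\]
Using the same innovations, each of the four factors in a term of $\bs\eta_i\bs R_i^\top$ differs from its value at $\bth=\bs0$ by $O(\|\bth\|)$ in fourth-moment norm. Hence $\tau\geq c-C\|\bth\|$, which completes the proof. \qed

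\section{Proof of Corollary~\ref{cor:clt}}

Write $\bs\xi_i=\bs\xi_i(\bth)$ and $\mathbf J=d^{-1}\sum_iE\dot{\bs\xi}_i(\bth)$. The preceding proofs show that $\mathbf J^{-1}$ is bounded, that $\bar\bth-\bth=O_P(d^{-1/2})$, and that $\bar\bth$ solves its estimating equation with probability tending to one. By Taylor expansion and Lemma~\ref{lem:cum},
\[
\sqrt d\,(\bar\bth-\bth)=-\mathbf J^{-1}d^{-1/2}\sum_i\bs\xi_i+o_P(1).
\]
Let $\mathbf\Sigma_d$ be the covariance matrix of the leading term. By Lemma~\ref{lem:cum} it is bounded, and the cumulants of order $\nu\geq3$ of any linear combination of that term are $O(d^{1-\nu/2})$. The method of moments gives a normal limit along every subsequence on which $\mathbf\Sigma_d$ converges. This proves the first claim.

The innovation sequences of the $d$ nodes are independent. For a fixed vector $\bs v$, consider the orthogonal (Hoeffding) decomposition $\bs v^\top\bs\xi_i=\sum_A\xi_{i,A}$, where $A$ runs over sets of nodes.

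For $\check\bth$, the variable $\bs\xi_i$ is a polynomial of degree four in the innovations, so only sets with $|A|\leq4$ occur. By \eqref{eq:single}, it has mean zero given the innovations of all other nodes, so only sets containing $i$ occur. For $\hat\bth$, the degree is at most $8p+4$, and by \eqref{eq:pair} only sets meeting $J_i$ occur. In both cases each $A$ occurs for at most $\kappa$ nodes $i$. By the Cauchy--Schwarz inequality,
\[
\var\Big(\sum_i\bs v^\top\bs\xi_i\Big)=\sum_AE\Big(\sum_i\xi_{i,A}\Big)^2\leq\kappa\sum_iE(\bs v^\top\bs\xi_i)^2 .
\]
Finally, $d^{-1}\sum_i\bs\xi_i(\bvt)\bs\xi_i(\bvt)^\top$ is a polynomial in $\bvt$ whose coefficients concentrate by Lemma~\ref{lem:cum}. At $\bar\bth$ it therefore equals $d^{-1}\sum_iE(\bs\xi_i\bs\xi_i^\top)+o_P(1)$. Likewise $\hat{\mathbf J}=\mathbf J+o_P(1)$, and the second claim follows. \qed

\section{Proof of Proposition~\ref{prop:ls}}

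Let $N=T-1\geq3$, and index the observations by $0,\dots,N$. For an edge $\{i,j\}$, let $\bs x$, $\bs z$, $\bs a_k$ and $\bs b_k$ be the vectors with entries $X_{i,t-1}$, $X_{j,t-1}$, $u_{i,t-k}$ and $u_{j,t-k}$, for $1\leq t\leq N$. Let $\mathbf P$ be the projection onto the orthogonal complement of $\bs x$. The edges are independent and identically distributed, so the estimator converges to
\[
\beta+\frac{E(\bs z^\top\mathbf P\bs a_0)}{E(\bs z^\top\mathbf P\bs z)}.
\]
The denominator tends to $N-1$ as $\beta\to0$. Since $E(\bs z^\top\bs a_0)=0$, the numerator is $-Ef(\beta)$, where $f(\beta)=(\bs z^\top\bs x)(\bs x^\top\bs a_0)/\|\bs x\|^2$. Also $Ef(0)=0$.

Writing a prime for the derivative in $\beta$, we have $|f'|\leq\|\bs a_0\|(\|\bs z'\|+2\|\bs z\|\|\bs x'\|/\|\bs x\|)$. This is uniformly integrable near $\beta=0$, because $\bs x$ is a non-degenerate Gaussian vector of dimension at least three. We may therefore differentiate under the expectation.

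At $\beta=0$ we have $\bs x=\bs a_1$, $\bs x'=\bs b_2$, $\bs z=\bs b_1$ and $\bs z'=\bs a_2$. Put $u_t=u_{i,t}$ and $S=\|\bs a_1\|^2$. Averaging over the innovations of node $j$ gives
\[
Ef'(0)=E\Big\{\frac{(\bs a_2^\top\bs a_1)(\bs a_1^\top\bs a_0)}{S}+\frac1S\sum_{t=1}^{N-1}u_{t-1}u_{t+1}-\frac{2\,\bs a_1^\top\bs a_0}{S^2}\sum_{t=1}^{N-1}u_{t-1}u_t\Big\}.
\]
By sign symmetry, only the terms $u_{t-1}^2u_t^2$ with $1\leq t\leq N-1$ contribute. Spherical symmetry of $\bs a_1$ gives $E(u_0^2u_1^2/S)=1/(N+2)$ and $E(u_0^2u_1^2/S^2)=1/\{N(N+2)\}$. Hence
\[
\frac{Ef'(0)}{N-1}=\frac{N-2}{N(N+2)}=\frac{T-3}{T^2-1},
\]
as required. \qed

\end{document}
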